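# Stochastic online optimization with an inexact oracle.

Claude

*Autonomous unpublished manuscript*

# Two-point nonlinear bandits at the largest admissible noise level.
# Convex and strongly convex cases

**Abstract**

A gradient-free method is constructed for stochastic online convex optimization on an arbitrary compact convex set in $\mathbb R^n$, when every observed value carries an arbitrary error of size at most $\delta$. With two values per step, its average regret is $\tilde O(Mw/\sqrt N+n\delta)$, where $M$ is the Lipschitz constant, $w$ is the Gaussian width of the set and $N$ is the number of steps. A fast rate holds for strongly convex losses. Matching lower bounds determine the minimax regret, up to logarithms, at all noise levels in the Euclidean and $l_1$ settings, and at small noise levels on all $l_p$ balls, $1\le p\le2$.

**Keywords:** online optimization, gradient-free methods, inexact oracle, nonlinear bandits, exponential weights, minimax regret.

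## 1. Introduction

This paper takes up the question posed in [1]: how large can the errors in function values be before they slow down a gradient-free online method? Without errors, the optimal two-point rates in the standard geometries are known [2], [3]. To reach accuracy $\varepsilon$ for nonsmooth losses on a set of diameter $D$, the analysis of [1] requires $\delta=O(\varepsilon^2/(MD\sqrt n))$. Later methods with the optimal number of oracle calls require the same level [4], [5]. For one fixed deterministic function on a ball, the largest level compatible with polynomially many queries is, up to logarithms, $\max\{\varepsilon^2/(MD\sqrt n),\,\varepsilon/n\}$ [6], [7]. The level $\varepsilon/n$ is reached by simulated annealing with $\tilde O(n^{4.5})$ queries [8]. Annealing compares many values of the same function, which online feedback does not allow.

Theorem 1 in Section 3 shows that this whole range of noise is harmless online, on every convex set and with changing adversarial losses. The numbers of steps are those of [1], including the almost dimension-free two-point rate on the simplex. Theorem 2 in Section 4 gives matching lower bounds. In particular, for $l_1$-Lipschitz losses on the simplex the largest admissible level is $\varepsilon/n$ at every accuracy.

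The main idea is to keep a probability distribution on the possible comparators and to derive the smoothing covariance from it through a fixed-point equation. The curvature of the loss then pays for the smoothing. That curvature can pay for exploration is known from one-point bandits [9] – [11], and Lemma 3 is a relative of the regret switching lemma of [11]. The new components are the fixed-point equation (Lemma 2, reminiscent of Tyler's scatter estimator [12]) and a loss estimate whose increments are dimension-free however anisotropic the smoothing is (Lemma 4). The bonus that offsets the errors is an idea from corrupted linear bandits [13].

The results concern oracle complexity. The method keeps weights on a net and is not claimed to run in polynomial time.

Below, $C$ and $c$ are positive absolute constants, $N\ge2$, and $\|\cdot\|$ is the Euclidean norm. The symbol $\tilde O$ hides powers of $\ln(nN)$.

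## 2. Exponential weights for stochastic online optimization with an inexact oracle

Let $Q\subset\mathbb R^n$ be compact and convex, with diameter $D>0$ and Gaussian width
$$w=E\max_{z\in Q}\langle e,z\rangle\ge D/\sqrt{2\pi},\qquad e\sim N(0,I).$$
The points $x^k\in Q$ are to be chosen so as to minimize
$$\mathrm{Regret}_N=\frac1N\sum_{k=1}^Nf_k(x^k)-\min_{x\in Q}\frac1N\sum_{k=1}^Nf_k(x).\tag{1}$$
The functions $f_k$ are convex and $M$-Lipschitz, and an adversary chooses $f_k$ knowing the previous steps. In the *strongly convex case*, $f_k$ is replaced in (1) by $\varphi_k=f_k+\frac\gamma2\|\cdot\|^2$. There we assume that $Q$ lies in the ball $\|x\|\le R$ and that $\gamma R\le M$.

Let $E_k$ denote expectation given the previous steps and the adversary's choice at step $k$. At step $k$ the method forms a distribution $\pi_k$ on a finite subset of $Q$ and plays its mean $x^k$. It then receives a random function $\hat\ell_k$ on $Q$. Put $\bar\ell_k=E_k\hat\ell_k$ and $v_k=E_{z\sim\pi_k}\|z-x^k\|^2$. In this section we assume two **conditions**:

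1. for some $\sigma_k$ and all $z\in Q$,
$$f_k(x^k)-f_k(z)\le\langle\pi_k,\bar\ell_k\rangle-\bar\ell_k(z)+\sigma_k;$$
2. $\hat\ell_k(x^k)=0$, and for a known $V\ge M$ and all $z,z'\in Q$,
$$E_k\big(\hat\ell_k(z)-\hat\ell_k(z')\big)^2\le V^2\|z-z'\|^2.$$

Only second moments are available, so we replace the exponential by the positive polynomial $\psi(t)=1-t+t^2/2$, following Catoni [14].

**Lemma 1.** *Let $A$ be a finite set. At step $k$ let numbers $t_k(a)$, $a\in A$, with finite conditional second moments be revealed. Put $W_k(a)=\prod_{i\le k}\psi(t_i(a))$, let $q_k$ be the distribution proportional to $W_{k-1}$, and let*
$$G(a)=\sum_{k=1}^NE_k\Big[\langle q_k,t_k\rangle-t_k(a)-\tfrac12\langle q_k,t_k^2\rangle-\tfrac12t_k(a)^2\Big].$$
*Then $Ee^{G(a)/2}\le|A|^{1/2}$.*

*Proof.* Since $\psi(t)\psi(-t)=1+t^4/4\ge1$, we have $E_k[1/\psi(t_k(a))]\le\exp E_k[t_k(a)+t_k(a)^2/2]$. Also,
$$\sum_aW_k(a)\Big/\sum_aW_{k-1}(a)=\langle q_k,\psi(t_k)\rangle,$$
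whose conditional mean is at most $\exp E_k\langle q_k,-t_k+t_k^2/2\rangle$. Hence both variables
$$Y=\frac{\exp\big(-\sum_kE_k[t_k(a)+t_k(a)^2/2]\big)}{W_N(a)},\qquad Y'=\frac{\sum_{a'}W_N(a')}{|A|}\exp\sum_kE_k\langle q_k,t_k-t_k^2/2\rangle$$
have expectation at most one. Since $e^{G(a)}\le|A|YY'$, the Cauchy–Schwarz inequality finishes the proof. □

By Jensen's inequality, the maximum of at most $K$ such quantities $G(a)$, each with $|A|\le K$, has expectation at most $3\ln K$.

*Convex case.* We chain the weights, as in [15]. For $0\le i\le\lceil\log_2N\rceil$ put $s_i=2^{-i}D$. Take nested sets $T_i\subset Q$, each maximal among sets with pairwise distances greater than $s_i$. Join every point of $T_i$ to a nearest point of $T_{i-1}$. This gives a tree with a single root. Two leaves below the same node of level $i-1$ are within $8s_i$ of each other.

Every internal node runs Lemma 1 on its children. Descending from a node $\nu$ according to the current weights gives a distribution on the leaves. Let $\hat\ell_k[\nu]$ be the corresponding average of $\hat\ell_k$, and let $\pi_k$ be the distribution obtained from the root. For a child $a$ of $\nu$, at level $i$, use
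$$t_k(a)=\eta_i\big(\hat\ell_k[a]-\hat\ell_k[\nu]\big),\qquad \eta_i=\frac{\sqrt{\ln K_i}}{Vs_i\sqrt N},\qquad K_i=\max\{2,|T_i|\}.$$
Then $\langle q_k,t_k\rangle=0$, and condition 2 gives $E_kt_k(a)^2\le64\eta_i^2V^2s_i^2$. Therefore
$$E\max_{a\in T_i}\sum_k\big(\bar\ell_k[\nu]-\bar\ell_k[a]\big)\le\frac{3\ln K_i}{\eta_i}+64N\eta_iV^2s_i^2=67Vs_i\sqrt{N\ln K_i}.$$
Sudakov's inequality [16] gives $s_i\sqrt{\ln K_i}\le Cw$. Sum along the path from the root to a leaf and apply condition 1. Since the leaves form a $(D/N)$-net, we obtain
$$E\,\mathrm{Regret}_N\le\frac{CVw\ln N}{\sqrt N}+\frac1NE\sum_k\sigma_k.\tag{2}$$

*Strongly convex case.* Let $A$ be an $(R/N)$-net of $Q$ with $|A|\le(3N)^n$, and let $\pi_k=q_k$. With $h=z-x^k$, use
$$t_k(z)=\eta\Big(\hat\ell_k(z)+\gamma\langle x^k,h\rangle+\frac\gamma4\|h\|^2\Big),\qquad\eta=\frac{\gamma}{36V^2}.$$
Condition 2 and $\gamma R\le V$ give $E_kt_k(z)^2\le9\eta^2V^2\|h\|^2=\eta\gamma\|h\|^2/4$. Condition 1 gives
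$$\varphi_k(x^k)-\varphi_k(z)\le\eta^{-1}E_k\big[\langle\pi_k,t_k\rangle-t_k(z)\big]-\frac\gamma4\|h\|^2-\frac\gamma4v_k+\sigma_k.$$
The sum of the left sides over $k$ is thus at most $G(z)/\eta+\sum_k(\sigma_k-\gamma v_k/8)$. Passing from the net to $Q$ costs $2MR/N\le2V^2/(\gamma N)$ per step. Hence
$$E\,\mathrm{Regret}_N\le\frac{CV^2n\ln N}{\gamma N}+\frac1NE\sum_k\Big(\sigma_k-\frac\gamma8v_k\Big).\tag{3}$$

**Example 1.** Let $Q=B_p^n(R)$ be the $l_p$ ball of radius $R$, with $1\le p\le2$ and $1/p+1/q=1$. Then $w=R\,E\|e\|_q\le CRn^{1/q}\sqrt{\ln 2n}$. The bound for $p=1$ also covers the simplex. So $w^2$ takes the place of the factor $n^{2/q}R^2$ in [1]. □

## 3. One-point and two-point nonlinear multi-armed bandits

At step $k$ the method now queries $m\in\{1,2\}$ points of $\mathbb R^n$ and receives values $\tilde f_k(\cdot,\xi^k)$ for a single realization $\xi^k$. Neither $f_k$ nor $\xi^k$ depends on the method's random draws at step $k$. We impose the following **conditions**:

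3. the realizations $f_k(\cdot,\xi)$ are defined on $\mathbb R^n$, their mean $f_k$ is convex, and
$$|f_k(x,\xi)-f_k(x',\xi)|\le M(\xi)\|x-x'\|,\qquad E_kM(\xi^k)^2\le M^2;$$
4. each answer differs from $f_k(\cdot,\xi^k)$ by at most $\delta$, and the errors are otherwise arbitrary (they may depend on the current queries);
5. only for $m=1$: $E_kf_k(x,\xi^k)^2\le B^2$ on $Q$, where $B\ge MD$.

Fix an accuracy $0<\varepsilon\le MD$ and put
$$\mu=\frac{\varepsilon}{M\sqrt n},\quad\bar\mu=\max\Big\{\mu,\frac Dn\Big\},\quad J=1+\Big\lfloor\log_2\frac{\bar\mu}{\mu}\Big\rfloor,\quad U=\sqrt{5J},\quad\beta=U\sqrt{2\ln N}.$$
We consider one step and drop the index $k$. Thus $x$ is the mean of $\pi$, and $h=z-x$.

Let $\Sigma$ be a symmetric matrix with eigenvalues $\lambda_i\in[\mu^2,\bar\mu^2]$. In an eigenbasis of $\Sigma$ define
$$\rho_s(h)^2=\sum_l\frac{h_l^2}{\lambda_l+s},\qquad\rho=\rho_0,\qquad y_i(h)=\frac{h_i}{\rho_{\lambda_i}(h)},\qquad y(0)=0.$$
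The vector $y(h)$ is obtained by applying to $h$ the function $s\mapsto1/\rho_s(h)$ of the matrix $\Sigma$. It therefore does not depend on the eigenbasis, and it is continuous in $\Sigma$.

Split the indices into blocks $I_j=\{i:4^j\mu^2\le\lambda_i<4^{j+1}\mu^2\}$, $0\le j<J$. For $i\in I_j$ we have $\rho_{\lambda_i}(h)^2\ge\sum_{l\in I_j}h_l^2/(5\lambda_l)$. Each block therefore contributes at most 5 to $\sum_iy_i^2/\lambda_i$, so
$$u(h):=\Sigma^{-1/2}y(h)\quad\text{satisfies}\quad\|u(h)\|\le U.\tag{4}$$

**Lemma 2.** *For every $\pi$ there is such a matrix $\Sigma$ with*
$$S:=\frac1{4\beta}E_\pi\big[y(h)h^T+hy(h)^T\big]\succeq\Sigma-\mu^2I,\qquad E_\pi\rho(h)\le3\beta n.$$

*Proof.* Send $\Sigma$ to $\mu^2I+S(\Sigma)$ and clip the eigenvalues to $[\mu^2,\bar\mu^2]$. This is a continuous map of a compact convex set into itself, so Brouwer's theorem gives a fixed point. At a fixed point, an eigenbasis of $S$ is also an eigenbasis of $\Sigma$. In this basis
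$$S_{ii}=\frac1{2\beta}E_\pi\frac{h_i^2}{\rho_{\lambda_i}(h)}\ge0,$$
where terms with $h=0$ are read as zero. Hence $\lambda_i=\min\{\mu^2+S_{ii},\bar\mu^2\}$, which proves the first claim.

For the second, write $\rho=\sum_ih_i^2/(\lambda_i\rho)$. If $\lambda_i<\bar\mu^2$, then $S_{ii}\le\lambda_i$. Since $\rho\ge\rho_{\lambda_i}$, the $i$-th term then has mean at most $2\beta$. The terms with $\lambda_i=\bar\mu^2$ sum to at most $\|h\|/\bar\mu\le n$. □

The method uses this $\Sigma$. For measurability, take the lexicographically smallest fixed point. Let
$$X=x+\Sigma^{1/2}e,\quad e\sim N(0,I),\qquad F(x')=Ef(x'+\Sigma^{1/2}e),\qquad g=\nabla F(x),\qquad H=\nabla^2F(x)\succeq0,$$
$$\ell(z)=\langle g,h\rangle+\beta^{-1}\langle y(h),Hh\rangle.$$

**Lemma 3.** *For all $z\in Q$,*
$$f(x)-f(z)\le F(x)-f(z)\le\langle\pi,\ell\rangle-\ell(z)+2\varepsilon+MD/N.$$

*Proof.* The first inequality is Jensen's. Gaussian integration by parts gives $g=E\nabla f(X)$ and $H=E[\nabla f(X)e^T]\Sigma^{-1/2}$. Consequently
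$$\tau:=\operatorname{tr}(\Sigma H)=E\langle\nabla f(X),X-x\rangle,\qquad\operatorname{tr}H\le M\sqrt n/\mu,$$
$$\beta^{-1}\langle y(h),Hh\rangle=E[\zeta\langle\nabla f(X),h\rangle],\qquad\zeta=\langle e,u(h)\rangle/\beta.$$
Let $d(z)=f(z)-f(X)-\langle\nabla f(X),z-X\rangle\ge0$. Then
$$Ed(z)=f(z)-F(x)-\langle g,h\rangle+\tau,\qquad Ed(x)\le\tau,$$
$$\langle\nabla f(X),h\rangle=d(x)-d(z)+f(z)-f(x).$$
Let $\zeta_0$ be $\zeta$ clipped to $[-1,1]$, so that $E\zeta_0=0$. By (4), $\zeta$ is centered Gaussian with variance at most $1/(2\ln N)$, whence $E|\zeta-\zeta_0|\le1/N$. Thus
$$E[\zeta\langle\nabla f(X),h\rangle]\le Ed(x)+Ed(z)+MD/N,$$
which gives $F(x)-f(z)\le2\tau-\ell(z)+MD/N$. Finally, $E_\pi h=0$ and Lemma 2 give
$$\langle\pi,\ell\rangle=2\operatorname{tr}(HS)\ge2\tau-2\mu^2\operatorname{tr}H\ge2\tau-2\varepsilon.\qquad□$$

It remains to estimate $\ell$. Integrating by parts once more gives $\ell(z)=E[f(X)\Phi_h(e)]$, where in the eigenbasis
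$$\Phi_h(e)=\sum_i\frac{h_i}{\sqrt{\lambda_i}}e_i+\frac1\beta\sum_{i,l}\frac{y_i(h)h_l}{\sqrt{\lambda_i\lambda_l}}\big(e_ie_l-\mathbf 1_{i=l}\big).$$
Write $\Phi_h=\sum_j\Phi_h^j$, where $\Phi_h^j$ collects the terms whose lowest block is $I_j$. These polynomials are mutually orthogonal. Moreover, $\Phi_h^j$ has mean zero given the coordinates of $e$ outside $I_j$.

The method draws $e$ and an independent uniform index $j\in\{0,\dots,J-1\}$. It forms $e'$ from $e$ by redrawing the coordinates in $I_j$, and puts $X'=x+\Sigma^{1/2}e'$. It then computes
$$\Delta=\tilde f(X,\xi)-\tilde f(X',\xi)\quad(m=2),\qquad\Delta=\tilde f(X,\xi)\quad(m=1),$$
$$\hat\ell(z)=J\Delta\,\Phi_h^j(e)-b\rho(h),\qquad b=4\sqrt J\,\delta.$$

**Lemma 4.** *Let $\delta\le2M\mu$. Then $\ell(z)-2b\rho(h)\le\bar\ell(z)\le\ell(z)$. Condition 2 holds with $V=C\sqrt J\,\kappa$, where $\kappa=M$ for $m=2$ and $\kappa=B/\mu$ for $m=1$.*

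*Proof.* For each $j$ we have $E[f(X')\Phi_h^j(e)]=0$, because $X'$ does not involve the coordinates of $e$ in $I_j$. So with exact answers $J\Delta\Phi_h^j$ has mean $\ell(z)$. By (4), $E\Phi_h^2\le\rho(h)^2(1+2U^2/\beta^2)\le3\rho(h)^2$. The errors therefore change the mean by at most
$$2\delta\sum_jE|\Phi_h^j|\le2\delta\sqrt{J\,E\Phi_h^2}\le b\rho(h).$$
This proves the first claim.

We use two standard facts about Gaussian vectors [16]. A $\Lambda$-Lipschitz function $\phi$ satisfies $\|\phi-E\phi\|_{L^4}\le C\Lambda$. A polynomial $P$ of degree two satisfies $\|P\|_{L^4}\le C\|P\|_{L^2}$.

Fix $j$ and $\xi$. As a function of the coordinates in $I_j$, the value $f(X,\xi)$ is $2^{j+1}\mu M(\xi)$-Lipschitz. For $m=2$ the first fact gives, as in [3], $\|\Delta\|_{L^4}\le C2^j\mu M(\xi)+2\delta$. For $m=1$ we have $\|\Delta\|_{L^4}\le|f(x,\xi)|+CM(\xi)D+\delta$, because $\bar\mu\sqrt n\le D$. Apply the Cauchy–Schwarz inequality and the second fact, and then average over $\xi$. In both cases, for fixed $j$,
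$$E[\Delta^2P(e)^2]\le C\kappa^2\,4^j\mu^2\,EP^2.$$
The bonus $b\rho$ is Lipschitz with constant $b/\mu\le8\sqrt JM$, and $M\le\kappa$. So it suffices to prove
$$\sum_j4^j\mu^2E\big(\Phi_h^j-\Phi_{h'}^j\big)^2\le C\|h-h'\|^2.\tag{5}$$

Write $y=y(h)$ and $y'=y(h')$. A quadratic term of $\Phi^j$ has $4^j\mu^2\le\min\{\lambda_i,\lambda_l\}\le2\lambda_i\lambda_l/(\lambda_i+\lambda_l)$. Hence the left side of (5) is at most
$$\|h-h'\|^2+\frac4{\beta^2}\,|||yh^T-y'h'^T|||^2,\qquad\text{where}\quad|||Z|||^2=\sum_{i,l}\frac{Z_{il}^2}{\lambda_i+\lambda_l}.$$
Split $yh^T-y'h'^T=y'(h-h')^T+(y-y')h^T$. By (4), the first part has norm at most $U\|h-h'\|$. The second has squared norm $\sum_i(y_i-y_i')^2\rho_{\lambda_i}(h)^2$, and
$$(y_i-y_i')\rho_{\lambda_i}(h)=h_i-h_i'+y_i'\big(\rho_{\lambda_i}(h')-\rho_{\lambda_i}(h)\big).$$
The last bracket is at most $\|h-h'\|/\sqrt{\lambda_i}$ in absolute value. By (4) again, the second part has norm at most $(1+U)\|h-h'\|$. Since $1+2U\le3\beta$, (5) follows. □

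Lemmas 2–4, together with $\rho(h)\le\|h\|/\mu$, give condition 1 with
$$\sigma_k=2\varepsilon+\frac{MD}N+2b\min\Big\{3\beta n,\frac{\sqrt{v_k}}\mu\Big\}.\tag{6}$$

**Theorem 1.** *Let $Q$ be any compact convex set, and let conditions 3 and 4 hold, as well as condition 5 if $m=1$. Let $0<\varepsilon\le MD$, $N\ge N(\varepsilon)$ and $\delta\le\delta(\varepsilon)$, with $N(\varepsilon)$ and $\delta(\varepsilon)$ from Table 1. Then the method above, run with $\delta(\varepsilon)$ in place of $\delta$, satisfies*
$$E\,\mathrm{Regret}_N\le C\varepsilon\ln^2N.$$

*Table 1*

| | convex case | strongly convex case |
|---|---|---|
| $N(\varepsilon)$, $m=2$ | $\dfrac{M^2w^2}{\varepsilon^2}$ | $\dfrac{nM^2}{\gamma\varepsilon}$ |
| $N(\varepsilon)$, $m=1$ | $\dfrac{nB^2M^2w^2}{\varepsilon^4}$ | $\dfrac{n^2B^2M^2}{\gamma\varepsilon^3}$ |
| $\delta(\varepsilon)$ | $\max\Big\{\dfrac\varepsilon n,\dfrac{\varepsilon^2}{MD\sqrt n}\Big\}$ | $\max\Big\{\dfrac\varepsilon n,\dfrac{\sqrt{\gamma\varepsilon^3}}{M\sqrt n}\Big\}$ |

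*Proof.* In all four cases $\delta(\varepsilon)\le2M\mu$ and $MD/\varepsilon\le CN$. Hence Lemma 4 applies, $MD/N\le C\varepsilon$, and $J,\beta\le C\ln N$. By the choice of $N(\varepsilon)$, the first terms of (2) and (3) are at most $C\varepsilon\ln^2N$.

It remains to bound the last term of (6). If $\delta(\varepsilon)=\varepsilon/n$, it is at most $24\sqrt J\beta\varepsilon$. Otherwise, in the convex case $\delta(\varepsilon)=\varepsilon\mu/D$, and the term is at most $8\sqrt J\varepsilon$. In the strongly convex case $\delta(\varepsilon)=\mu\sqrt{\gamma\varepsilon}$, and
$$\frac{2b\sqrt{v_k}}\mu-\frac{\gamma v_k}8\le\frac{8b^2}{\gamma\mu^2}=128J\varepsilon.\qquad□$$

The regret never exceeds $2MD$. So for $m=2$ and arbitrary $N,\delta$, solving Table 1 for $\varepsilon$ gives, in the convex and strongly convex cases respectively,
$$E\,\mathrm{Regret}_N\le C\ln^2N\Big[\frac{Mw}{\sqrt N}+\min\big\{n\delta,\ (\delta MD\sqrt n)^{1/2}\big\}\Big],\tag{7}$$
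$$E\,\mathrm{Regret}_N\le C\ln^2N\Big[\frac{nM^2}{\gamma N}+\min\big\{n\delta,\ (nM^2\delta^2/\gamma)^{1/3}\big\}\Big].\tag{8}$$

Lemma 3 bounds $F(x)$, so (7) also holds when the loss is charged at the query points. These points stay close to $Q$, since $E\|X-x\|^2\le\max\{\varepsilon^2/M^2,D^2/n\}$.

## 4. Lower bounds and the minimax regret

Let $m=2$ and $Q=B_p^n(R)$. As in [1], we allow the Lipschitz constant in condition 3 to be measured in the $l_r$ norm, and we take $1\le p\le r\le2$. Let $\mathcal R$ be the infimum over all methods of the worst-case value of $E\,\mathrm{Regret}_N$. The methods may be randomized and may query anywhere in $\mathbb R^n$.

The Euclidean Lipschitz constant is at most $Mn^{1/r-1/2}$. So (7) and Example 1 give
$$\mathcal R=\tilde O\big(MRn^{1/2+1/r-1/p}/\sqrt N+n\delta\big),\qquad\mathcal R\le2MR.\tag{9}$$
We now derive the opposite inequalities.

*Exact values.* This part is the Assouad-type argument of [2]. Take $\omega$ uniform on $\{\pm1\}^n$ and independent $\xi^k\sim N(s\omega,\varsigma^2I)$, where $s\le\frac\varsigma4\sqrt{n/\max\{N,n\}}$. Let $f(x,\xi)$ be $\langle\xi,x\rangle$ plus a known function.

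One step reveals at most a two-dimensional projection of $\xi^k$. For any $\omega$, the Kullback–Leibler divergences of the transcript caused by the $n$ single sign flips therefore sum to at most $4Ns^2/\varsigma^2\le n/4$. By Pinsker's inequality, the posterior mean $\bar\omega$ satisfies $E\|\bar\omega\|_1\le n/2$.

In the convex case take the largest allowed $s$, and put
$$a=Rn^{-1/p},\qquad\varsigma=\frac{cMn^{1/r-1}}{\sqrt{\ln2n}},\qquad f(x,\xi)=\langle\xi,x\rangle+s\sum_i(|x_i|-a)_+.$$
Condition 3 holds in $l_r$. We have $Ef(x^k)\ge-saE\|\bar\omega\|_1\ge-san/2$, while $f(-a\omega)=-san$. Hence
$$\mathcal R\ge\frac{cMR\,n^{1/2+1/r-1/p}}{\sqrt{\max\{N,n\}\ln2n}}.\tag{10}$$

In the strongly convex case, with $p=r=2$, take $f(x,\xi)=\langle\xi,x\rangle$, $\varsigma=M/\sqrt{2n}$, and the largest allowed $s\le\gamma R/\sqrt n$. The expected loss is at least $-s^2E\|\bar\omega\|^2/(2\gamma)\ge-s^2n/(4\gamma)$, and the minimum is $-s^2n/(2\gamma)$. Hence
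$$\mathcal R\ge c\min\{\gamma R^2,\ nM^2/(\gamma N)\}.\tag{11}$$

*Small dimension.* The two functions $\Gamma|x_1\pm a|/a$ are within $\Gamma$ of their average, which is at least $\Gamma$. If $\Gamma\le\delta$, the oracle may always return this average. The choice $a=R$ gives $\mathcal R\ge\min\{\delta,MR\}$. In the strongly convex case, $a=\sqrt{\Gamma/\gamma}$ gives $\mathcal R\ge\frac12\min\{\delta,\gamma R^2\}$. These estimates imply (12)–(14) below when $n\le C\ln N$. From now on we assume that $n/\ln N$ exceeds a large constant.

*Hiding the minimum.* We use the following principle from [6], [7]. Let $f_\omega$ be a random convex $M$-Lipschitz function with $f_\omega(z_\omega)\le-\Gamma$ for some $z_\omega\in Q$. Suppose there are a fixed function $f_0\ge0$ and sets $\mathcal E_\omega$ such that
$$|f_\omega-f_0|\le\min\{\delta,\Gamma/4\}\ \text{ outside }\mathcal E_\omega,\qquad P(x\in\mathcal E_\omega)\le\frac1{6N}\ \text{ for every }x.$$
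Then $\mathcal R\ge\Gamma/8$. The same holds in the strongly convex case if $\gamma\|z_\omega\|^2\le\Gamma$.

Indeed, use $f_\omega$ at every step, and let the oracle return $f_0$ outside $\mathcal E_\omega$. With probability at least $1/2$, all $3N$ points that the method would play or query against $f_0$ avoid $\mathcal E_\omega$. On this event the real run is the same, and its regret is at least $\Gamma/4$. Off this event the regret is nonnegative.

*The Euclidean ball.* This construction is from [7]. Let $\omega$ be uniform on the unit sphere and let $\theta^2=2\ln(12N)/n\le1/100$. The set $\mathcal E_\omega=\{x:|\langle\omega,x\rangle|>\theta\|x\|\}$ contains a fixed point with probability at most $2e^{-n\theta^2/2}=1/(6N)$.

Let $\chi_\omega$ be the support function of $\{v:\|v\|\le1,\ |\langle v,\omega\rangle|\le\theta\}$. For $a\le R$ and $\Gamma\le Ma$, put $t=M\theta a+\Gamma$ and
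$$f_\omega(x)=\max\{M\chi_\omega(x)-t,\ -\Gamma\langle\omega,x\rangle/a\},\qquad f_0(x)=\max\{M\|x\|-t,\ 0\}.$$
Then $f_\omega(a\omega)=-\Gamma$. Outside $\mathcal E_\omega$ we have $\chi_\omega(x)=\|x\|$, and the linear branch is at most $\Gamma\theta\|x\|/a$ in absolute value. So there $f_\omega=f_0$ if $\|x\|\ge2t/M$, and otherwise
$$|f_\omega-f_0|\le2\Gamma\theta^2+2\Gamma^2\theta/(Ma)\le\Gamma/4.$$
Take $\Gamma$ as large as possible subject to both summands being at most $\delta/2$. With $a=R$ in the convex case and $a=\sqrt{\Gamma/\gamma}$ in the strongly convex case, this gives respectively
$$\mathcal R\ge\frac c{\ln N}\min\{MR,\ n\delta,\ (\delta MR\sqrt n)^{1/2}\},\tag{12}$$
$$\mathcal R\ge\frac c{\ln N}\min\{\gamma R^2,\ n\delta,\ (nM^2\delta^2/\gamma)^{1/3}\}.\tag{13}$$

*The $l_p$ balls.* Here the minimizer must be sparse, so another construction is needed. Normalize $M=R=1$, and write $x^+$ and $x^-$ for the positive and negative parts of $x$. Let $s=\lceil\log_26N\rceil\le n/28$. Let $\omega$ be a uniformly random set of $s$ coordinates, and let $z_\omega=\mathbf 1_\omega/s\in Q$. Put
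$$\Gamma=\min\Big\{\frac{n^{1/r-1}}{2s},\frac{n\delta}{7s}\Big\},\qquad W(x)=\max\big\{\|x^-\|_r-\Gamma,\ \Gamma(\|x^+\|_1-2)\big\},$$
$$g_\omega(x)=\min_{0\le\tau\le1}\Big\{\tfrac12\|(\tau z_\omega-x)^+\|_r-\tau\Gamma\Big\}\le g_0(x):=\tfrac12\|x^-\|_r,$$
$$f_\omega=\max\{g_\omega,W\},\qquad f_0=\max\{g_0,W\}\ge0.$$
The function $f_\omega$ is convex and 1-Lipschitz in $l_r$, and $f_\omega(z_\omega)\le-\Gamma$. Let
$$\mathcal E_\omega=\{x:\|x^+\|_1<3,\ x_i>6/n\text{ for all }i\in\omega\}.$$
If $\|x^+\|_1<3$, at most $n/2$ coordinates exceed $6/n$. So $P(x\in\mathcal E_\omega)\le2^{-s}\le1/(6N)$.

If $\|x^-\|_r\ge2\Gamma$ or $\|x^+\|_1\ge3$, then $W\ge g_0$, and so $f_\omega=f_0$. At any other point outside $\mathcal E_\omega$, some $i\in\omega$ has $x_i\le6/n$. With $t=(\tau/s-6/n)_+$ we then have
$$\|(\tau z_\omega-x)^+\|_r\ge\big(\|x^-\|_r^r+t^r\big)^{1/r}\ge(1-1/n)\|x^-\|_r+2s\Gamma t.$$
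The last step is Hölder's inequality, since the vector $(1-1/n,\,2s\Gamma)$ has dual norm at most one. As $\tau\le s(t+6/n)$ and $\|x^-\|_r<2\Gamma$, it follows that $g_\omega\ge g_0-7s\Gamma/n$. Since $7s\Gamma/n\le\min\{\delta,\Gamma/4\}$, the hiding principle applies. Restoring the scale,
$$\mathcal R\ge\frac c{\ln N}\min\{MRn^{1/r-1},\ n\delta\}.\tag{14}$$

*The simplex.* Let $n\ge2$ and $n'=\lfloor n/2\rfloor$. The map $x\mapsto(x_i-x_{n'+i})_{i\le n'}$ sends $\{x\ge0:\sum_ix_i=R\}$ onto $B_1^{n'}(R)$ and is 2-Lipschitz in $l_r$. Composing the hard functions with it transfers (10) and (14), with $p=1$, to the simplex.

Comparing (7)–(9) with (10)–(14) proves the following.

**Theorem 2.** *For two-point feedback, the minimax regret $\mathcal R$ is given by Table 2, up to factors polynomial in $\ln(nN)$. The entries with $p=1$ also hold on the simplex.*

*Table 2*

| setting | range | $\mathcal R$ |
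|---|---|---|
| $p=r=2$ | all $N,\delta$ | $\min\big\{MR,\ MR\sqrt{n/N}+\min\{n\delta,(\delta MR\sqrt n)^{1/2}\}\big\}$ |
| $p=r=1$ | all $N,\delta$ | $\min\big\{MR,\ MR\sqrt{n/N}+n\delta\big\}$ |
| $1\le p\le r\le2$ | $N\ge n$, $\delta\le MRn^{1/r-2}$ | $MRn^{1/2+1/r-1/p}/\sqrt N+n\delta$ |
| $p=r=2$, strongly convex | entry at most $\gamma R^2$ | $nM^2/(\gamma N)+\min\{n\delta,(nM^2\delta^2/\gamma)^{1/3}\}$ |

The lower bounds use stationary losses. In these ranges, an adversary who changes the losses therefore costs only logarithmic factors. Every convex body contains a ball, so the construction behind (12) also shows that, as $\delta\to0$, the coefficient $n$ in (7) is optimal up to logarithms on every convex body.

**Example 2.** Take the unit simplex with $M=1$, and ignore logarithms. For $l_1$-Lipschitz losses, $n/\varepsilon^2$ steps suffice at noise level $\varepsilon/n$, and neither quantity can be improved. The level that follows from [1] is $\varepsilon^2/n$.

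For $l_2$-Lipschitz losses and $\varepsilon=n^{-3/4}$, the admissible level rises from $n^{-2}$ to the optimal $n^{-7/4}$. The number of steps is $n^{3/2}$, far fewer than the number of entries of a Hessian. The method does not need to learn one, because its covariance is computed from $\pi_k$. □

## 5. Conclusion

In two-point stochastic online optimization, errors of level $\delta$ add only $\tilde O(n\delta)$ to the Gaussian-width rate on any convex set, and the same holds for the fast strongly convex rate. Together with the lower bounds, this identifies the noise level at which convergence starts to suffer in the settings of Table 2. Two questions remain open: whether the method has a polynomial-time version, and what the minimax regret is when $p<2$, $r>1$ and $\delta>MRn^{1/r-2}$. The one-point numbers of steps in Table 1 are those of [1] and are not claimed to be optimal; see [11] for faster rates without adversarial errors.

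## References

1. Gasnikov A.V., Krymova E.A., Lagunovskaya A.A., Usmanova I.N., Fedorenko F.A. Stochastic online optimization. One-point and two-point nonlinear multi-armed bandits. Convex and strongly convex cases. arXiv preprint, 2015 (in Russian).
2. Duchi J.C., Jordan M.I., Wainwright M.J., Wibisono A. Optimal rates for zero-order convex optimization: the power of two function evaluations. arXiv:1312.2139.
3. Shamir O. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. arXiv:1507.08752.
4. Dvinskikh D., Tominin V., Tominin I., Gasnikov A. Noisy zeroth-order optimization for non-smooth saddle point problems. MOTOR, 2022.
5. Dorn Y., Osmanov O., Loginov T., Tupitsa N., Dvinskikh D., Gasnikov A. Adaptive two-points zero-order accelerated methods for stochastic convex optimization problems. arXiv:2610.15202.
6. Risteski A., Li Y. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.
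7. Pasechnyuk-Vilensky D., Pavlov I., Takáč M., Gasnikov A. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.
8. Belloni A., Liang T., Narayanan H., Rakhlin A. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT, 2015.
9. Bubeck S., Eldan R., Lee Y.T. Kernel-based methods for bandit convex optimization. arXiv:1607.03084.
10. Lattimore T., György A. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
11. Bakhtiari A., Jamieson K., Lattimore T., Ratliff L. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
12. Tyler D.E. A distribution-free M-estimator of multivariate scatter. Annals of Statistics, 1987.
13. Liu H., Tajdini A., Wagenmaker A., Wei C.-Y. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. arXiv:2410.07533.
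14. Catoni O. Challenging the empirical mean and empirical variance: a deviation study. Annales de l'IHP, Probabilités et Statistiques, 2012.
15. Cesa-Bianchi N., Gaillard P., Gentile C., Gerchinovitz S. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
16. Ledoux M., Talagrand M. Probability in Banach Spaces. Springer, 1991.
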